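Claude

*Autonomous unpublished manuscript*

Statistics

# Sharp operator-norm deviations of the empirical covariances in a spatial functional linear model with derivatives

*Déviations optimales en norme d'opérateur des covariances empiriques dans un modèle linéaire fonctionnel spatial avec dérivées*

**Abstract.** We consider identically distributed curves of norm at most one, observed at $N$ sites of $\mathbb Z^d$, whose covariance operator has norm at most $s$. Suppose that the mixing coefficient $\alpha_{1,\infty}(t)$ is $O(t^{-\kappa d})$ with $\kappa>1$. We prove that the $j$-th singular value of the error of each empirical covariance operator of the model exceeds $u$ with probability at most $C(s+u)^{\kappa-1}/(jN^\kappa u^{2\kappa})$. On large cubes this bound, capped at one, is attained up to a constant whenever $j(s+u+1/N)$ is small. We also determine the worst-case mean square error in operator norm on cubes for every $\kappa>0$, and give an application to prediction when the noise is independent of the curves and has summable covariances.

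**Résumé.** Pour des courbes bornées, de même loi et spatialement mélangeantes, nous majorons les déviations de chaque valeur singulière de l'erreur des covariances empiriques. Sous un mélange polynomial, nous obtenons l'ordre exact, dans le pire cas, du risque quadratique en norme d'opérateur sur un cube.

## Version française abrégée

Les courbes $X_{\mathbf i}$, de même loi, sont observées en $N$ sites. On suppose $\|X_{\mathbf i}\|_E\le1$, $\|\Gamma\|_\infty\le s$ et $\alpha_{1,\infty}(t)\le at^{-\kappa d}$ avec $\kappa>1$. Pour chacun des quatre opérateurs de covariance $T$ du modèle, le Théorème 3.2 donne
$$\mathbb P\big(\sigma_j(T_{\mathcal I}-T)>u\big)\le \frac{C(s+u)^{\kappa-1}}{jN^\kappa u^{2\kappa}},\qquad \mathbb E\|T_{\mathcal I}-T\|_\infty^2\le C\Big(\frac{s^{1-1/\kappa}}{N}+N^{-\frac{2\kappa}{\kappa+1}}\Big).$$
Sur un grand cube et pour $s\le1$, la seconde borne est optimale. La première, tronquée à $1$, l'est dès que $j(s+u+1/N)$ est assez petit (Théorème 3.3).

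## 1. Introduction

Functional linear regression with derivatives was studied for independent data by Mas and Pumo [12]. Bouka, Dabo-Niang and Nkiet [3] introduced its spatial version
$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d. \tag{1}$$
Here $F=L^2[0,1]$, and $E$ is the Sobolev space with norm $\|x\|_E^2=\|x\|_F^2+\|x'\|_F^2$. Their main theorem concerns bounded curves observed on $\mathcal I_{\mathbf n}=\{1,\dots,n\}^d$, with $\alpha_{1,\infty}(t)=O(t^{-\theta})$ and $\theta\ge d+1$. It bounds the mean square error of the empirical covariance operators, in operator norm, by $O(n^{-d}\log n)$. A related tail bound appears in [4].

Removing the logarithm requires no new idea. The Hilbert–Schmidt variance computation of Hörmann and Kokoszka [9], combined with a covariance inequality from [7], gives $O(n^{-d})$ when $\theta>d$ (see also [14] for time series). However, the Hilbert–Schmidt error need not decrease when the variance is spread over many directions, whereas the operator-norm error does. This gain is what the analysis of regularized inverses requires.

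Operator-norm inequalities are available for independent or martingale data (see, e.g., [11], [13]), for $\beta$-mixing sequences in finite dimension ([1], [5]), for ergodic Markov chains [16], and for sequences satisfying a uniform dependence condition [15]. None of these covers the coefficient $\alpha_{1,\infty}$. It only compares a single site with distant ones, so it does not allow blocks to be replaced by independent copies.

In this note we obtain a dimension-free inequality for all singular values under this coefficient alone. For polynomial mixing with $\theta>d$, it has the form of Rio's Fuk–Nagaev inequality for bounded real sequences [17], with no logarithmic factor, and we prove matching lower bounds. Section 2 defines the estimators and a predictor, Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2. Estimation and prediction

Let $d\ge1$, let $D:E\to F$ be differentiation, so that $\|D\|_\infty\le1$, and write $(x\otimes y)(h)=\langle x,h\rangle y$. For a set $\mathcal I\subset\mathbb Z^d$ of $N$ sites, put
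$$\Gamma=\mathbb E(X_{\mathbf i}\otimes X_{\mathbf i}),\qquad \Gamma_{\mathcal I}=\frac1N\sum_{\mathbf i\in\mathcal I}X_{\mathbf i}\otimes X_{\mathbf i}.$$
The other three operators of [3] are $\Gamma'=\Gamma D^*$, $\Gamma'^*=D\Gamma$ and $\Gamma''=D\Gamma D^*$. Their empirical versions are obtained by substituting $\Gamma_{\mathcal I}$ for $\Gamma$. Throughout, $T$ is any of the four operators and $T_{\mathcal I}$ is its empirical version, written $T_{\mathbf n}$ when $\mathcal I=\mathcal I_{\mathbf n}$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, so that $\sigma_1=\|\cdot\|_\infty$.

With $b=\beta+D^*\gamma$, the quantity to be predicted at a non-visited site $\mathbf i_0\notin\mathcal I_{\mathbf n}$ is $Y^*_{\mathbf i_0}=\langle b,X_{\mathbf i_0}\rangle_E$. In place of the two-parameter estimator of [3], we use ridge regression for $b$ on the sites
$$\mathcal J=\{\mathbf i\in\mathcal I_{\mathbf n}:\|\mathbf i-\mathbf i_0\|\ge n/2\},$$
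where $\|\cdot\|$ is the maximum norm. Note that $|\mathcal J|\ge n^d/2$. For $\phi>0$, set
$$\widehat b=(\Gamma_{\mathcal J}+\phi I)^{-1}\frac1{|\mathcal J|}\sum_{\mathbf i\in\mathcal J}Y_{\mathbf i}X_{\mathbf i},\qquad \widehat Y_{\mathbf i_0}=\langle\widehat b,X_{\mathbf i_0}\rangle_E .$$

## 3. Assumptions and results

For an integer $t\ge1$, let $\alpha(t)=\alpha_{1,\infty}(t)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $\mathbf i\in\mathbb Z^d$, $A\in\sigma(X_{\mathbf i})$ and $B\in\sigma(X_{\mathbf l}:\|\mathbf l-\mathbf i\|\ge t)$. Put $\alpha(0)=1$ and
$$R(t)=\frac1N\sum_{\mathbf i,\mathbf l\in\mathcal I,\ \|\mathbf i-\mathbf l\|\ge t}\alpha(\|\mathbf i-\mathbf l\|).$$

**Assumption 3.1.** The $X_{\mathbf i}$ are identically distributed, $\|X_{\mathbf i}\|_E\le1$ a.s., and $\|\Gamma\|_\infty\le s$ for some $s>0$.

**Assumption 3.2.** There are $a,\theta>0$ such that $\alpha(t)\le at^{-\theta}$ for $t\ge1$. We write $\kappa=\theta/d$.

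**Assumption 3.3.** The field $(\epsilon_{\mathbf i})$ is centered and independent of the field $(X_{\mathbf i})$, and $\sup_{\mathbf i}\sum_{\mathbf l}|\mathrm{Cov}(\epsilon_{\mathbf i},\epsilon_{\mathbf l})|\le\tau<\infty$.

Any bound $M$ on the curves reduces to $1$ by scaling, and one may always take $s=1$. When $\|X_{\mathbf i}\|_E=1$, the effective rank of $\Gamma$ is $1/\|\Gamma\|_\infty$. Assumption 3.3 is needed only for prediction. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $\theta$ and $a$.

The first result holds for any mixing rate and any finite set of sites.

**Theorem 3.1.** *Under Assumption 3.1, let $u>0$ and $\mu=Nu^2/(s+u)$. For all integers $t_0,t_1,\ldots\ge0$ such that $\sum_k(2t_k)^d\le2^{-10}\mu$,*
$$\sum_{j\ge1}\mathbb P\big(\sigma_j(T_{\mathcal I}-T)>u\big)\le\frac{160}{Nu^2}\sum_{k\ge0}2^{-k}R(t_k).$$

For independent curves, taking $t_k=1$ for $k<\lfloor2^{-10-d}\mu\rfloor$ and $t_k=0$ afterwards gives a Bernstein bound $C(Nu^2)^{-1}e^{-c\mu}$. For exponential mixing, taking $t_k=(K-k)_+$ with $K=\lfloor(2^{-10-d}\mu)^{1/(d+1)}\rfloor$ gives $C(Nu^2)^{-1}\exp(-c\mu^{1/(d+1)})$, with constants depending on the mixing rate.

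For polynomial mixing, define
$$\Psi(u)=\frac{(s+u)^{\kappa-1}}{N^\kappa u^{2\kappa}},\qquad
\rho_N(s)=\begin{cases}s^{1-1/\kappa}N^{-1}+N^{-2\kappa/(\kappa+1)},&\kappa>1,\\ N^{-1}\log(eN),&\kappa=1,\\ N^{-\kappa},&\kappa<1.\end{cases}$$

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, for every finite $\mathcal I$:*

(i) *if $\kappa>1$, then $\mathbb P(\sigma_j(T_{\mathcal I}-T)>u)\le C\min\{1,\Psi(u)/j\}$ for all $u>0$ and $j\ge1$;*

(ii) *for every $\kappa>0$, $\mathbb E\|T_{\mathcal I}-T\|_\infty^2\le C\rho_N(s)$.*

For $T=\Gamma$, both theorems hold with $E$ replaced by any separable Hilbert space. They require neither centering nor stationarity.

To state the lower bounds, let $\mathcal P_s$ be the class of centered, strictly stationary $E$-valued fields that satisfy Assumptions 3.1 and 3.2 with given $s$, $a$ and $\theta$.

**Theorem 3.3.** *There are $c,c_0,n_0>0$, depending only on $d,\theta,a$, such that for $0<s\le1$, $n\ge n_0$ and $N=n^d$:*

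(i) *if $\kappa>1$, $u>0$ and $j(s+u+1/N)\le c_0$, then*
$$\sup_{\mathcal P_s}\mathbb P\big(\sigma_j(T_{\mathbf n}-T)>u\big)\ge c\min\{1,\Psi(u)/j\};$$

(ii) *for every $\kappa>0$, $\sup_{\mathcal P_s}\mathbb E\|T_{\mathbf n}-T\|_\infty^2\ge c\rho_N(s)$;*

(iii) *if $\kappa>1$ and $s\ge N^{-\kappa/(\kappa+1)}$, then every estimator $\widehat T$ based on $(X_{\mathbf i})_{\mathbf i\in\mathcal I_{\mathbf n}}$ satisfies $\sup_{\mathcal P_s}\mathbb E\|\widehat T-T\|_\infty^2\ge c\rho_N(s)$.*

Thus, for $\theta>d$, the rate $n^{-d}\log n$ of [3] is replaced by the exact worst-case order
$$s^{1-d/\theta}\,n^{-d}+n^{-2d\theta/(d+\theta)},$$
and $n^{-d}\log n$ is the exact order at $\theta=d$. The gain in $s$ is invisible in Hilbert–Schmidt norm: for independent curves uniform on $\{\pm e_1,\dots,\pm e_K\}$, with $(e_r)$ orthonormal, $s=1/K$ but the mean square Hilbert–Schmidt error is $(1-s)/N$.

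Optimality refers to the class $\mathcal P_s$. The extremal fields depend on the parameters and need not be ergodic, and stronger mixing conditions may yield lighter tails.

The dependence on $s$ gives a relative bound, from which a prediction rate follows.

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2 with $\kappa>1$, for every $\lambda>0$,*
$$\mathbb P\Big(\big\|(\Gamma+\lambda I)^{-1/2}(\Gamma_{\mathcal I}-\Gamma)(\Gamma+\lambda I)^{-1/2}\big\|_\infty>\tfrac12\Big)\le CN^{-\kappa}\lambda^{-\kappa-1}.$$

**Corollary 3.2.** *Let Assumptions 3.1–3.3 hold with $\theta>d$, and let $(\lambda_r)$ be the eigenvalues of $\Gamma$. For $\phi\ge n^{-d\theta/(d+\theta)}$ and every $\mathbf i_0\notin\mathcal I_{\mathbf n}$,*
$$\mathbb E\big(\widehat Y_{\mathbf i_0}-Y^*_{\mathbf i_0}\big)^2\le C\big(\|b\|_E^2+\tau\big)\Big(\phi+n^{-d}\sum_r\min\{1,\lambda_r/\phi\}\Big).$$

If $\lambda_r=O(r^{-\theta/d})$, which includes the geometric decay assumed in [3], the smallest admissible $\phi$ gives the rate $n^{-d\theta/(d+\theta)}=o(n^{-d/2})$. The prediction bound stated in [3] is never of smaller order than $n^{-d/2}\log n$.

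## 4. Proofs

We test the error against a function of itself and delete a neighbourhood of each site, as in Stein's method ([2], [10]). Distant sites are handled by telescoping, as in [6] and [17]. The additional ingredient is Lemma 4.2 on soft thresholding, which permits a truncation iteration of De Giorgi type on the spectrum. The lower bounds use rare constant stretches, in the spirit of [8].

We use the following inequality of Dehling and Philipp [7]. If $\xi$ and $\zeta$ are bounded random elements of a separable Hilbert space, then
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le10\,\alpha(\sigma(\xi),\sigma(\zeta))\,\operatorname{ess\,sup}\|\xi\|\,\operatorname{ess\,sup}\|\zeta\|, \tag{2}$$
where $\alpha(\cdot,\cdot)$ is the strong mixing coefficient of two $\sigma$-algebras.

Since $\|D\|_\infty\le1$, we have $\sigma_j(T_{\mathcal I}-T)\le\sigma_j(\Gamma_{\mathcal I}-\Gamma)$. It therefore suffices to prove the upper bounds for $\Gamma$. Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $E$, with norm $\|\cdot\|_2$. With all sums over sites restricted to $\mathcal I$, put
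$$W_{\mathbf i}=X_{\mathbf i}\otimes X_{\mathbf i}-\Gamma,\qquad S=\frac1N\sum_{\mathbf i}W_{\mathbf i},\qquad S_{\mathbf i,t}=\frac1N\sum_{\|\mathbf l-\mathbf i\|\ge t}W_{\mathbf l}.$$
Each $W_{\mathbf i}$ is centered and is the difference of two nonnegative operators of trace at most $1$. Hence $\|W_{\mathbf i}\|_\infty\le1$, $\|W_{\mathbf i}\|_2\le\sqrt2$ and $\sum_j\sigma_j(S)\le2$.

**Lemma 4.1.** *If $\eta:\mathcal S\to\mathcal S$ is $1$-Lipschitz and $\eta(0)=0$, then for every integer $t\ge0$,*
$$\frac1N\sum_{\mathbf i}\mathbb E\langle\eta(S_{\mathbf i,t}),W_{\mathbf i}\rangle\le\frac{20R(t)}N .$$

*Proof.* Write $\eta(S_{\mathbf i,t})$ as the finite sum $\sum_{q\ge t}\{\eta(S_{\mathbf i,q})-\eta(S_{\mathbf i,q+1})\}$. The term of index $q$ depends only on sites at distance at least $q$ from $\mathbf i$. Its norm is at most $\sqrt2N^{-1}\#\{\mathbf l\in\mathcal I:\|\mathbf l-\mathbf i\|=q\}$. Apply (2) to each term and sum. $\square$

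For $v>0$, let $\eta_v(A)$ be obtained from $A\in\mathcal S$ by replacing each eigenvalue $x$ by $\operatorname{sign}(x)(|x|-v)_+$. Then $A-\eta_v(A)$ is the projection of $A$ onto the closed convex set $\{B\in\mathcal S:\|B\|_\infty\le v\}$. Consequently $h(A)=\frac12\|\eta_v(A)\|_2^2$, which is half the squared distance to that set, is convex. Its gradient is $\eta_v$, which is $1$-Lipschitz.

**Lemma 4.2.** *Let $0<w<v$ and $A\in\mathcal S$. Let $P$ be the spectral projection of $A$ associated with the eigenvalues of modulus greater than $v-w$. If $\Delta,V\in\mathcal S$ and $\|\Delta+V\|_\infty\le w$, then*
$$\langle\eta_v(A)-\eta_v(A-\Delta),V\rangle\le\|P(\Delta+V)\|_2^2 .$$

*Proof.* Put $Q=I-P$, $Z=-(\Delta+V)$, $Z_0=QZQ$ and $Z_1=Z-Z_0=PZ+QZP$. Then $\|Z_1\|_2^2\le2\|PZ\|_2^2$.

The operator $A+Z_0=PAP+Q(A+Z)Q$ is block diagonal, and its second block has norm at most $v$. Thus $\eta_v(A+Z_0)=\eta_v(A)=P\eta_v(A)P$. In particular $h(A+Z_0)=h(A)$ and $\langle\eta_v(A),Z_0\rangle=0$. Expanding $h$ at $A+Z_0$ and using that its gradient is $1$-Lipschitz, we get
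$$h(A+Z)\le h(A)+\langle\eta_v(A),Z\rangle+\|PZ\|_2^2 .$$
On the other hand, convexity applied at $A-\Delta$ and then at $A$ gives
$$h(A+Z)\ge h(A)-\langle\eta_v(A),\Delta\rangle-\langle\eta_v(A-\Delta),V\rangle .$$
Comparing the two inequalities proves the lemma. $\square$

**Proof of Theorem 3.1.** Write $\sigma_j=\sigma_j(S)$ and $\Lambda(v)=\mathbb E\sum_j(\sigma_j-v)_+\le2$. Since $\langle\eta_v(S),S\rangle=\sum_j\sigma_j(\sigma_j-v)_+$, Lemma 4.1 gives, for every integer $t\ge0$,
$$v\Lambda(v)\le\mathbb E\,\Xi+\frac{20R(t)}N,\qquad \Xi=\frac1N\sum_{\mathbf i}\langle\eta_v(S)-\eta_v(S_{\mathbf i,t}),W_{\mathbf i}\rangle. \tag{3}$$
If $t=0$, then $\Xi=0$.

Let $t\ge1$ and $m=(2t)^d$, and suppose that $2m/N\le w\le v/2$. The operator $\Delta_{\mathbf i}=S-S_{\mathbf i,t}$ is a sum of at most $m$ terms $W_{\mathbf l}/N$, so $\|\Delta_{\mathbf i}\|_\infty\le m/N$. Apply Lemma 4.2 with $A=S$, $\Delta=\Delta_{\mathbf i}$ and $V=mW_{\mathbf i}/N$. The projection $P$ does not depend on $\mathbf i$, and we obtain
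$$m\,\Xi\le2\sum_{\mathbf i}\|P\Delta_{\mathbf i}\|_2^2+\frac{2m^2}{N^2}\sum_{\mathbf i}\|PW_{\mathbf i}\|_2^2\le\frac{4m^2}{N^2}\sum_{\mathbf i}\|PW_{\mathbf i}\|_2^2 .$$
The last step uses the Cauchy–Schwarz inequality and the fact that each site occurs in at most $m$ of the sums $\Delta_{\mathbf i}$.

Because $\|X_{\mathbf i}\|_E\le1$ and $\Gamma^2\preceq\Gamma$, we have $\|PW_{\mathbf i}\|_2^2\le2\|PX_{\mathbf i}\|_E^2+2\operatorname{tr}(P\Gamma)$. Averaging over $\mathbf i$,
$$\frac1N\sum_{\mathbf i}\|PW_{\mathbf i}\|_2^2\le2\operatorname{tr}(PS)+4\operatorname{tr}(P\Gamma)\le4\sum_{j:\,\sigma_j>v-w}(\sigma_j+s).$$
For $x\ge v-w$ we have $x+s\le w^{-1}(s+v)(x-v+2w)$: this holds at $x=v-w$, and the right side has slope at least $1$. Hence (3) yields
$$\Lambda(v)\le\frac{16m(s+v)}{Nvw}\,\Lambda(v-2w)+\frac{20R(t)}{Nv}. \tag{4}$$

Now put
$$m_k=(2t_k)^d,\qquad w_k=\frac{128\,m_k(s+u)}{Nu},\qquad v_0=\frac u2,\qquad v_{k+1}=v_k-2w_k .$$
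The hypothesis on $(t_k)$ means that $\sum_k2w_k\le u/4$. So $u/4\le v_k\le u/2$ and $2m_k/N\le w_k\le v_k/2$ for every $k$. By (4) when $t_k\ge1$, and by (3) when $t_k=0$,
$$\Lambda(v_k)\le\tfrac12\Lambda(v_{k+1})+\frac{80R(t_k)}{Nu}.$$
Since $\Lambda$ is bounded, iteration gives $\Lambda(u/2)\le80(Nu)^{-1}\sum_k2^{-k}R(t_k)$. Finally, $\sum_j\mathbb P(\sigma_j>u)\le2\Lambda(u/2)/u$. $\square$

**Proof of Theorem 3.2.** (i) For $\theta>d$ we have $R(t)\le C(1+t)^{d-\theta}$. The integers
$$t_k=\Big\lfloor\tfrac12\big(2^{-11}\mu\,(k+1)^{-2}\big)^{1/d}\Big\rfloor$$
are admissible in Theorem 3.1, and $R(t_k)\le C\mu^{1-\kappa}(k+1)^{2\kappa-2}$. Therefore
$$j\,\mathbb P(\sigma_j>u)\le\sum_{r\ge1}\mathbb P(\sigma_r>u)\le\frac{C\mu^{1-\kappa}}{Nu^2}=C\Psi(u).$$

(ii) For $\kappa>1$, put
$$\delta_1=(s^{1-1/\kappa}/N)^{1/2},\qquad \delta=N^{-\kappa/(\kappa+1)} .$$
Then $\Psi(u)\le C\{(\delta_1/u)^{2\kappa}+(\delta/u)^{\kappa+1}\}$. Both exponents exceed $2$, so integrating (i) with $j=1$ gives $\mathbb E\sigma_1^2\le C(\delta_1^2+\delta^2)$.

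For $\kappa\le1$, Lemma 4.1 with $\eta$ the identity gives $\mathbb E\|S\|_2^2\le20R(0)/N$. The $q$-th closest site of $\mathcal I$ to a given site lies at distance at least $(q^{1/d}-1)/2$. Hence $R(0)\le C\sum_{q\le N}q^{-\kappa}$, which gives the result. $\square$

**Proof of Theorem 3.3.** Let $e_r$ be the function $x\mapsto\sin(\pi rx)$, normalized in $E$. The $e_r$ are orthonormal, and the $De_r$ are orthogonal with $\|De_r\|_F^2\ge1/2$. All our fields take values in $\{0,\pm e_1,\pm e_2,\dots\}$. Thus $\Gamma_{\mathbf n}-\Gamma$ is diagonal, with entries denoted by $V_r$, and
$$\sigma_j(T_{\mathbf n}-T)\ge\tfrac12\sigma_j(\Gamma_{\mathbf n}-\Gamma).$$

*Construction.* Take a symmetric law $\nu$ on this set, a random integer $\mathsf L\ge1$, and a function $f$ with values in $[0,1]$. Given $\mathsf L=L$, tile $\mathbb Z^d$ by cubes of side $L$, with a uniformly distributed shift. Independently, declare each cube *frozen* with probability $f(L)$. A frozen cube carries a single draw from $\nu$, repeated at all its sites. Every other site carries its own draw, and all draws are independent. The resulting field is centered and strictly stationary.

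Let $\mathcal G$ be generated by $\mathsf L$, the shift and the set of frozen cubes. Given $\mathcal G$, each $X_{\mathbf i}$ has law $\nu$. So the covariance of two events $A,B$ in the definition of $\alpha(t)$ is the expectation of their conditional covariance. The latter vanishes unless $\mathsf L>t$ and the cube of $\mathbf i$ is frozen. It is at most $\nu(x\ne0)$ in modulus, because $A$ or its complement is contained in $\{X_{\mathbf i}\neq0\}$. Hence
$$\alpha(t)\le\nu(x\ne0)\,\mathbb E\big[f(\mathsf L)\mathbf 1_{\{\mathsf L>t\}}\big]. \tag{5}$$
In particular, Assumption 3.2 holds if $\mathsf L=L$ with probability
$$p=\min\Big\{1,\frac{aL^{-\theta}}{\nu(x\ne0)f(L)}\Big\} \tag{6}$$
and $\mathsf L=1$ otherwise. We also note that for $L\le n/4$, at least $N/(2L)^d$ cubes lie inside $\mathcal I_{\mathbf n}$.

*Rare frozen cubes.* Let $\nu$ be uniform on $\{\pm e_1,\dots,\pm e_K\}$ with $K\ge\max\{2N^2,1/s\}$, so that $\|\Gamma\|_\infty\le s$. Suppose that $L\le n/4$ and $f(L)=2j(2L)^d/N\le1$. Given $\mathsf L=L$ and the shift, the number of frozen cubes inside $\mathcal I_{\mathbf n}$ is binomial with mean at least $2j$. By the Paley–Zygmund inequality, it is at least $j$ with probability at least $1/6$.

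Any $j$ such cubes carry distinct directions with probability at least $1-j^2/(2K)\ge1/2$. In that case $j$ of the $V_r$ are at least $L^d/N-1/K\ge L^d/(2N)$. Therefore
$$\mathbb P\Big(\sigma_j(T_{\mathbf n}-T)\ge\frac{L^d}{4N}\ \Big|\ \mathsf L=L\Big)\ge\frac1{12}. \tag{7}$$

*(i), case $s\le u+1/N$.* Take $L=\lceil(5Nu)^{1/d}\rceil$, so that $L^d/(4N)>u$ and $L^d\le C(1+Nu)$. The conditions for (7) hold if $c_0$ is small. With the choice (6), the probability in (i) is at least
$$p/12\ge c\min\{1,\,N(1+Nu)^{-\kappa-1}/j\}.$$
If $Nu\ge1$, then $s\le2u$ and this is at least $c\min\{1,\Psi(u)/j\}$. If $Nu<1$, it is at least $c$, since $j\le N$.

*(i), case $s>u+1/N$.* Let $\nu$ give mass $s/2$ to each of $\pm e_1,\dots,\pm e_k$ and the remaining mass to $0$, where $k$ is chosen below with $ks\le1/2$. Take $f\equiv1$ and $L=\lceil(2^{d+5}Nu^2/s)^{1/d}\rceil$. Then $L^d\le C(1+Nu^2/s)\le CNs$, so $L\le n/4$ if $c_0$ is small.

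Condition on $\mathsf L=L$ and on the shift. For $r\le k$ we have $V_r=\sum_qw_q(\xi_{q,r}-s)$. Here $q$ runs over the cubes, $w_q\le L^d/N$ is the fraction of $\mathcal I_{\mathbf n}$ lying in $q$, and for fixed $r$ the $\xi_{q,r}$ are independent Bernoulli variables with parameter $s$. Thus
$$v:=\mathbb EV_r^2\ge2^{-d-1}sL^d/N\ge16u^2,\qquad \mathbb EV_r^4\le3v^2+(L^d/N)^2v\le Cv^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(|V_r|>2u)\ge c_1$ for some $c_1>0$ depending only on $d$.

The number of indices $r\le k$ with $|V_r|>2u$ is at most $k$ and has mean at least $c_1k$. It is therefore at least $c_1k/2$ with probability at least $c_1/2$. Choose $k=j\lceil2/c_1\rceil$, so that $ks\le1/2$ for small $c_0$. With the choice (6), the probability in (i) is at least
$$c_1p/2\ge c\min\{1,\,(1+Nu^2/s)^{-\kappa}/(js)\}.$$
If $Nu^2\ge s$, this is at least $c\min\{1,\Psi(u)/j\}$, because $s+u\le2s$. Otherwise it is at least $c$, because $js\le1$.

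*(ii).* Let $\kappa>1$. The classes $\mathcal P_s$ increase with $s$, so at the cost of a constant we may assume that $s\le c_0/2$. At $u=\max\{\delta_1,\delta\}$ we have $\Psi(u)\ge1$ and $u\le N^{-1/2}$. For large $n$, part (i) with $j=1$ then gives the lower bound $cu^2\ge c\rho_N(s)$.

For $\kappa<1$, use (6) and (7) with $j=1$ and $L=\lfloor n/4\rfloor$. This gives the lower bound $cn^{-\theta}=cN^{-\kappa}$.

For $\kappa=1$, keep $\nu$ and $f$ as in (7), with $j=1$. For each power of two $L\in[\sqrt n,n/4]$, let $\mathbb P(\mathsf L=L)=c_2NL^{-2d}$, where $c_2=\min\{1/2,2^{-d-2}a\}$. These masses add up to at most $4c_2/3<1$; put the remainder at $1$. By (5), $\alpha(t)\le c_22^{d+1}\sum_{L>t}L^{-d}\le at^{-d}$, the sum being over powers of two. By (7), each of these values of $L$ contributes at least $c/N$ to the mean square error. There are at least $c\log n$ of them.

*(iii).* We may assume that $\delta\le s\le1/2$, so that $\rho_N(s)\le2\delta_1^2$. Take $f\equiv1$ and $\mathsf L\equiv L=\lceil(a/s)^{1/\theta}\rceil$. Consider the two symmetric laws on $\{0,\pm e_1\}$ for which $\nu(x\neq0)$ equals $s$ and $(1-\varepsilon)s$, respectively. By (5), both fields belong to $\mathcal P_s$.

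We have $cs^{-1/\kappa}\le L^d\le Cs^{-1/\kappa}\le CNs$, so at most $CN/L^d$ cubes meet $\mathcal I_{\mathbf n}$. Conditioning on the shift shows that the Kullback–Leibler divergence between the two samples is at most $C\varepsilon^2sN/L^d$. Choose $\varepsilon^2=c_3L^d/(Ns)$, with $c_3$ so small that $\varepsilon\le1/2$ and the divergence is at most $1/2$. The two values of $T$ are at distance at least $\varepsilon s/2$. Le Cam's two-point bound therefore gives a risk of at least $c\varepsilon^2s^2\ge c\delta_1^2$. $\square$

**Proof of Corollary 3.1.** The variables $\sqrt\lambda(\Gamma+\lambda I)^{-1/2}X_{\mathbf i}$ have norm at most $1$. Their covariance operator has norm at most $\lambda$, and their mixing coefficients are at most $\alpha(t)$. Apply Theorem 3.2(i) with $s=\lambda$, $u=\lambda/2$ and $j=1$. $\square$

**Proof of Corollary 3.2.** Take $\mathcal I=\mathcal J$, so that $n^d/2\le N\le n^d$ and $\phi\ge\delta/2$. Put $G=(\Gamma_{\mathcal J}+\phi I)^{-1}$. Then
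$$\widehat b-b=-\phi Gb+N^{-1}\sum_{\mathbf i\in\mathcal J}\epsilon_{\mathbf i}GX_{\mathbf i}.$$
By Assumption 3.3, the prediction risk given the curves is at most $\langle A,X_{\mathbf i_0}\otimes X_{\mathbf i_0}\rangle$, where
$$A=\phi^2(Gb\otimes Gb)+\frac\tau NG\Gamma_{\mathcal J}G,\qquad \|A\|_2\le\|b\|_E^2+\frac{\tau}{N\phi^2}.$$
The operator $A$ depends only on sites at distance at least $n/2$ from $\mathbf i_0$. By (2), the risk is therefore at most
$$\mathbb E\operatorname{tr}(A\Gamma)+CN^{-\kappa}\Big(\|b\|_E^2+\frac\tau{N\phi^2}\Big).$$
The second term is at most $C(\|b\|_E^2+\tau)\phi$, because $N^{-\kappa}=\delta^{\kappa+1}$ and $N^{-1}=\delta^{1+1/\kappa}$.

Let $\xi\ge0$ be the smallest number such that $\Gamma\preceq2\Gamma_{\mathcal J}+\xi I$. Corollary 3.1 gives $\mathbb P(\xi>\lambda)\le C(\delta/\lambda)^{\kappa+1}$, so $\mathbb E\xi^2\le C\phi^2$. Since $\Gamma\preceq(2+\xi/\phi)G^{-1}$,
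$$\operatorname{tr}(A\Gamma)\le\Big(2+\frac\xi\phi\Big)\Big(\phi\|b\|_E^2+\frac\tau N\operatorname{tr}(G\Gamma_{\mathcal J})\Big). \tag{8}$$

Let $J=\#\{r:\lambda_r>\phi\}$, and let $Q$ be the projection onto the orthogonal complement of the corresponding eigenvectors. Put $z=\mathbb E\|QX_{\mathbf i}\|_E^2=\sum_{\lambda_r\le\phi}\lambda_r$. From $G\Gamma_{\mathcal J}\preceq I$ and $G\Gamma_{\mathcal J}\preceq\Gamma_{\mathcal J}/\phi$ we get
$$\operatorname{tr}(G\Gamma_{\mathcal J})\le J+\frac1{\phi N}\sum_{\mathbf i\in\mathcal J}\|QX_{\mathbf i}\|_E^2 .$$
Apply Theorem 3.2(ii) to the real field $\|QX_{\mathbf i}\|_E$ with $s=z$, the case $z=0$ being trivial. It shows that $N^{-1}\sum_{\mathbf i}\|QX_{\mathbf i}\|_E^2$ has $L^2(\mathbb P)$ norm at most $C(z+\delta)$. Hence $\operatorname{tr}(G\Gamma_{\mathcal J})$ has $L^2(\mathbb P)$ norm at most $C(1+J+z/\phi)$, and $J+z/\phi=\sum_r\min\{1,\lambda_r/\phi\}$. The Cauchy–Schwarz inequality in (8), together with $1/N\le2\phi$, completes the proof. $\square$

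## References

[1] M. Banna, F. Merlevède, P. Youssef, Bernstein type inequality for a class of dependent random matrices, arXiv:1504.05834.

[2] E. Bolthausen, On the central limit theorem for stationary mixing random fields, Ann. Probab. 10 (1982) 1047–1050.

[3] S. Bouka, S. Dabo-Niang, G.M. Nkiet, On estimation in a spatial functional linear regression model with derivatives, C. R. Acad. Sci. Paris, Ser. I (2018), doi:10.1016/j.crma.2018.02.013.

[4] S. Bouka, K. Pambo Bello, G.M. Nkiet, On estimation and prediction in a spatial semi-functional linear regression model, arXiv:2211.10817.

[5] X. Chen, T. Christensen, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, arXiv:1412.6020.

[6] J. Dedecker, Exponential inequalities and functional central limit theorems for random fields, ESAIM Probab. Stat. 5 (2001) 77–104.

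[7] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[8] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. Henri Poincaré Probab. Stat. 30 (1994) 63–82.

[9] S. Hörmann, P. Kokoszka, Consistency of the mean and the principal components of spatially distributed functional data, Bernoulli 19 (2013) 1535–1558.

[10] L. Mackey, M.I. Jordan, R.Y. Chen, B. Farrell, J.A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab. 42 (2014) 906–945.

[11] D. Martinez-Taboada, A. Ramdas, Intrinsic dimension concentration inequalities for self-adjoint operators, arXiv:2602.13465.

[12] A. Mas, B. Pumo, Functional linear regression with derivatives, J. Nonparametr. Stat. 21 (2009) 19–40.

[13] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Stat. Probab. Lett. 127 (2017) 111–119.

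[14] M. Mollenhauer, S. Klus, C. Schütte, P. Koltai, Kernel autocovariance operators of stationary processes: estimation and convergence, arXiv:2004.00891.

[15] S. Nakakita, P. Alquier, M. Imaizumi, Dimension-free bounds for sum of dependent matrices and operators with heavy-tailed distribution, arXiv:2210.09756.

[16] Y. Peng, Y. Xin, Z. Zhang, Matrix moment and concentration inequalities for martingales and ergodic Markov chains with applications in statistical learning, arXiv:2508.04327.

[17] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, 2017.
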